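# The Number of Equilibrium Sets of Linear Influence Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the subsets of $\{-1,+1\}^n$ that are the set of pure-strategy Nash equilibria (PSNE) of an $n$-player *linear influence game (LIG)* with arbitrary real weights. This number is the complexity term in the generalization bound of Honorio and Ortiz (2015). We prove that its binary logarithm is
$$n^3-\tfrac52\,n^2\log_2 n+O(n^2\log\log n).$$
Thus their bound $2^{n^3}$ has the optimal leading constant, and the smaller bounds $2^{n^2(n+1)/2+1}$ and $O(e^{n^2\log n})$ stated in the literature fail for large $n$. The lower bound uses an entropy argument that counts threshold functions on the middle slice of the cube. The upper bound uses a geometric theorem: for any subset of the cube and any $\sigma\ge n^{-O(1)}$, halfspaces cut off at most $(\sigma2^n/n)^n(\log n)^{O(n)}$ different pieces of size at most $\sigma2^n$. The same theorem gives the second-order term in the logarithm of the number of intersections of polynomially many Boolean halfspaces.

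## 1 Introduction

Honorio and Ortiz (2015) proposed to learn a graphical game from observed joint actions alone. Their statistical model depends on the game only through its PSNE set. The effective size of the class $\mathcal H_n$ of $n$-player LIGs is therefore the number $d(\mathcal H_n)$ of different PSNE sets, and their generalization bound is stated in terms of $\log d(\mathcal H_n)$.

Each player of an LIG best-responds according to a linear threshold function, which takes about $n^2$ bits to specify. This gives $d(\mathcal H_n)\le2^{n^3}$. The estimate looks wasteful, because the PSNE set records nothing about a player's behavior at a joint action that another player already rejects. Smaller bounds have indeed been stated. Theorem 14 of Honorio and Ortiz (2015) has exponent about $n^3/2$, and Lemma 1 of Honorio (2017) has exponent $O(n^2\log n)$.

We determine how much can be saved. No constant factor can be saved in the exponent, and the true saving appears in the second-order term.

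### 1.1 Technical Contributions

Throughout, $\log$ is the binary logarithm and $n$ is sufficiently large. Our main result, Theorem 12, is
$$\log d(\mathcal H_n)=n^3-\tfrac52\,n^2\log n+O(n^2\log\log n).\tag{1}$$

The constant $5/2$ has a simple interpretation. The joint actions that a player excludes are specified by an unordered set of about $n$ points. After many players have acted, only a fraction of about $n^{-1/2}$ of the cube is left. A typical further player excludes about a fraction $1/n$ of this remainder. This suggests about $(2^nn^{-3/2})^n/n!$ choices per player, which gives Eq. (1).

In Section 4, we construct games that attain this count and in which no player is ever indifferent. The construction needs a sharp count of threshold functions on a slice of the cube, which we derive from pairwise correlations alone.

In Section 5, we prove the main geometric result, Theorem 9. Up to a factor $(\log n)^{O(n)}$, *every* subset of the cube has no more halfspace cuts of size at most $\sigma2^n$ than a set of $\sigma2^n$ points can have in total. This holds whenever $1/\sigma$ is at most polynomial in $n$.

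In Section 6, we deduce the upper bound in Eq. (1). We also count intersections of $k\le n^{O(1)}$ halfspaces to the same relative precision.

## 2 Related Work

Table 1 lists the bounds on $d(\mathcal H_n)$.

| Reference | Statement about $\log d(\mathcal H_n)$ | Status |
|---|---|---|
| Honorio and Ortiz (2015), Theorem 14, final bound | $\le n^3$ | Leading constant is optimal |
| Same theorem, intermediate bound | $\le n^2(n+1)/2+1$ | False for large $n$ |
| Honorio (2017), Lemma 1, dense case | $O(n^2\log n)$ | False |
| This paper | $=n^3-\frac52n^2\log n+O(n^2\log\log n)$ | Theorem 12 |

*Table 1: Bounds on the number of PSNE sets. The third row was stated for polymatrix games, which include LIGs.*

Honorio and Ortiz (2015) also give a lower bound of $2^{0.33048n^3}$ on the number of games. That bound counts tuples of best-response functions, many of which have the same equilibria. For PSNE sets, we know of no published lower bound beyond the $2^{(1-o(1))n^2}$ sets that one player produces when all others are indifferent. Ghoshal and Honorio (2017) prove sample-complexity lower bounds for sparse LIGs, which is a different question.

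### 2.1 On Counting Threshold Functions

Kahn, Komlós and Szemerédi (1995) proved that there are $2^{n^2-n\log n+O(n)}$ threshold functions on the $n$-cube. Xie (2026) obtained an asymptotic formula. Both proofs rely on the theory of random matrices with independent entries, and a random point of a slice has dependent coordinates.

Baldi and Vershynin (2018) counted the transition maps of recurrent threshold networks. In that language, we count the fixed-point sets of networks without self-loops. Baldi and Vershynin (2019) showed that networks with one hidden layer of $k=2^{o(n)}$ threshold units compute $2^{(1+o(1))kn^2}$ functions. Their *multiplexing* technique assigns an address to each unit, and we borrow this idea. Addressing by subcubes would lose too much in the second-order term, so we use Hamming spheres.

### 2.2 On the Origin of the Techniques

Our entropy argument is in the spirit of the relation between mutual information and estimation error (Guo, Shamai and Verdú, 2005). Varying a threshold while keeping generic weights fixed goes back to the early lower bounds for threshold functions (Muroga, 1965; Yajima and Ibaraki, 1965).

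For $N$ arbitrary points in fixed dimension $d$, Clarkson and Shor (1989) showed that the number of halfspace cuts of size at most $s$ is $O(N^{\lfloor d/2\rfloor}s^{\lceil d/2\rceil})$, and that this is tight. Theorem 9 shows that, in its range, subsets of the cube have the full exponent on $s$. The last step of its proof uses their sampling idea.

We also use randomized rounding to build nets (as in Livshyts, 2021), maximal-volume bases (as in Auerbach's lemma), and a Bessel-type inequality for almost orthogonal characters. The computation in Lemma 10 is of the kind used by Diakonikolas et al. (2010) to bound average sensitivity.

## 3 Background: Linear Influence Games and Standard Tools

Let $Q_n=\{-1,+1\}^n$, with uniform probability measure $\mu$. An LIG $\mathcal G$ (Irfan and Ortiz, 2014) consists of a matrix $W\in\mathbb R^{n\times n}$ with zero diagonal and a vector $b\in\mathbb R^n$. Player $i$ has the influence function $f_i(x)=\sum_{j\ne i}w_{ij}x_j-b_i$, and *best-responds* at $x$ if $x_if_i(x)\ge0$. We write
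$$\mathcal{NE}(\mathcal G)=\{x\in Q_n: x_if_i(x)\ge0\text{ for all }i\},\qquad d(\mathcal H_n)=|\{\mathcal{NE}(\mathcal G):\mathcal G\in\mathcal H_n\}|.$$
A game is *tie-free* if no $f_i$ vanishes anywhere on $Q_n$.

We identify a vector $w\in\mathbb R^n$ with the function $w(x)=w^{\rm T}x$. Thus $\{w>0\}$ is a subset of $Q_n$. Norms and distances are Euclidean. We use four standard facts.

**(F1)** (Sauer, 1972; Wenocur and Dudley, 1981.) Let $V$ be a $p$-dimensional space of real functions, and let $g$ be a fixed function. The sets $\{v+g\ge0\}$, $v\in V$, have at most $\sum_{j\le p}\binom Nj$ different traces on any $N$ points. This sum is at most $(N+1)^p$, and at most $(eN/p)^p$ if $N\ge p\ge1$. The same holds for the sets $\{v+g>0\}$.

**(F2)** (Hoeffding, 1963.) A sum of independent terms that lie in intervals of lengths $l_j$ deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum_jl_j^2)$. The bound also holds for sampling without replacement from a finite population.

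**(F3)** (Haussler, 1995.) Let $V$ be a $p$-dimensional space of functions on $Q_n$, let $\phi:\mathbb R\to[0,1]$ be nondecreasing, and let $0<\varepsilon\le1$. The class $\{\phi\circ v:v\in V\}$ has pseudo-dimension at most $p$, and so it contains an $\varepsilon$-net in $L_1(\mu)$ of size at most $e(p+1)(2e/\varepsilon)^p$.

**(F4)** (A case of the Hanson–Wright inequality; see Rudelson and Vershynin, 2013.) There is an absolute constant $c_0>0$ such that every orthogonal projection $\Pi$ of rank $D\ge3$ satisfies $\mu(\|\Pi x\|\le1)\le2e^{-c_0D}$.

## 4 A Lower Bound on the Number of Equilibrium Sets

In this section, we first count threshold functions on a slice. We then let each player act on a private part of a slice.

### 4.1 Threshold Functions on a Slice

For even $m$, let $Y_m=\{y\in Q_m:\sum_jy_j=0\}$. A *sign pattern* is a vector $(\operatorname{sign}w^{\rm T}y)_{y\in Y_m}$, where $w\in\mathbb R^m$ vanishes nowhere on $Y_m$. We show that the sign pattern of a Gaussian vector reveals almost $m$ bits about it at each of about $\log(|Y_m|/m)$ scales.

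**Lemma 1.** *There are at least $2^{m^2-\frac32m\log m-O(m)}$ sign patterns on $Y_m$.*

*Proof.* Let $\mathcal Y=\{y/\sqrt m:y\in Y_m,\ y_1=1\}$ and $N=|\mathcal Y|=\Theta(2^m/\sqrt m)$. Let $\rho$ be the inner product of two independent uniform elements of $\mathcal Y$. Dropping the condition $y_1=1$ does not change the law of $|\rho|$.

Distinct coordinates of a uniform point of $Y_m$ have covariance $-1/(m-1)$. The normalized inner product of this point with a fixed point of $Y_m$ is the mean of $m/2$ signs sampled without replacement. Hence, using (F2),
$$\mathbb E\rho^2=\tfrac1{m-1},\qquad \mathbb P(|\rho|\ge t)\le2e^{-mt^2/4},\qquad \mathbb E\rho^4=O(m^{-2}).\tag{2}$$
Distinct elements of $\mathcal Y$ have $|\rho|\le1-4/m$.

Let $\Delta_j\sim\mathcal N(0,\frac344^{-j}I_m)$, $j\ge0$, be independent. Let $S$ be the sign pattern of the standard Gaussian vector $w=\sum_j\Delta_j$. Fix $j\ge1$, and put $\tau=2^{-j}$ and $\theta=\tau/\sqrt{1-\tau^2}$. Write
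$$\sum_{l<j}\Delta_l=\sqrt{1-\tau^2}\,g,\qquad\sum_{l\ge j}\Delta_l=\tau h,$$
where $g$ and $h$ are independent standard Gaussian vectors. Define
$$F(s,t)=1[|s|\le\theta]\operatorname{sign}(s+\theta t),\qquad Z=\frac1N\sum_{y\in\mathcal Y}F(g^{\rm T}y,h^{\rm T}y)\,y.$$
The sign in each summand is that of $w^{\rm T}y$. Thus $Z$ is a function of $S$ and $\Delta_{<j}=(\Delta_0,\dots,\Delta_{j-1})$.

For independent standard normal $s,t$, put $\alpha=\mathbb E[tF(s,t)]$ and $\beta=\mathbb E[sF(s,t)]$. Since $\mathbb E_t[t\operatorname{sign}(s+\theta t)]=\sqrt{2/\pi}\,e^{-s^2/(2\theta^2)}$, we have $\alpha=\Theta(\theta)$. Also $|\beta|\le\theta^2$ and $\mathbb E[h^{\rm T}Z]=\alpha$.

Next we bound $\mathbb E\|Z\|^2$. The function $F$ is odd. For unit vectors $y,y'$ with inner product $\rho$, its Hermite expansion gives
$$\Gamma(\rho):=\mathbb E\big[F(g^{\rm T}y,h^{\rm T}y)F(g^{\rm T}y',h^{\rm T}y')\big]=\sum_{l\text{ odd}}\gamma_l\rho^l,$$
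with $\gamma_l\ge0$ and $\gamma_1=\alpha^2+\beta^2$. Bounding Gaussian densities by their maxima gives $\Gamma(1)\le\theta$, and $|\Gamma(\rho)|\le\theta^2/\sqrt{1-\rho^2}$ for $|\rho|<1$. We split $\mathbb E\|Z\|^2=\mathbb E[\rho\Gamma(\rho)]$ into three parts.

- For $|\rho|\le1/2$, we have $\rho\Gamma(\rho)\le\gamma_1\rho^2+8\rho^4\Gamma(1/2)\le\gamma_1\rho^2+10\theta^2\rho^4$.
- Pairs with $1/2<|\rho|<1$ contribute $O(\theta^2\sqrt m\,e^{-m/16})$.
- Equal pairs contribute at most $\theta/N$.

By Eq. (2), for an absolute constant $C$,
$$\mathbb E\|Z\|^2\le\frac{\alpha^2}m(1+\varepsilon_j),\qquad\varepsilon_j=C\Big(4^{-j}+\frac1m+\frac{2^jm}N\Big).$$

Since $\mathbb E[\Delta_j\mid g,h]=\frac34\tau h$, we have $\mathbb E[\Delta_j^{\rm T}Z]=\frac34\tau\alpha$. Therefore
$$\min_{\lambda\in\mathbb R}\mathbb E\|\Delta_j-\lambda Z\|^2=\tfrac34\tau^2m-\frac{(\frac34\tau\alpha)^2}{\mathbb E\|Z\|^2}\le\tfrac34\tau^2m\cdot\frac{1+3\varepsilon_j}4.$$
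The isotropic Gaussian maximizes differential entropy for a given second moment, and $\Delta_j$ is independent of $\Delta_{<j}$. Hence
$$I(S;\Delta_j\mid\Delta_{<j})\ge\frac m2\log\frac4{1+3\varepsilon_j}\ge m-O(m\varepsilon_j).$$

Let $J=\lfloor\log(N/m)\rfloor\le m$, so that $\sum_{j=1}^J\varepsilon_j=O(1)$. By the chain rule,
$$H(S)\ge mJ-O(m)=m^2-\tfrac32m\log m-O(m).$$
The number of values of $S$ is at least $2^{H(S)}$. ∎

### 4.2 From Halfspaces to Games

On a slice, each player's action is an affine function of the other actions. This removes the restriction that $W$ have zero diagonal.

**Lemma 2.** *Let $\mathcal S=\{x\in Q_n:\sum_jx_j=s\}$, let $\xi\in Q_n$, and let $\ell_1,\dots,\ell_n$ be affine functions that vanish nowhere on $\mathcal S$. There is a tie-free LIG $\mathcal G$ with*
$$\mathcal{NE}(\mathcal G)\cap\mathcal S=\mathcal S\setminus\bigcup_iB_i,\qquad B_i=\{x\in\mathcal S:x_i=\xi_i,\ \ell_i(x)<0\}.$$

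*Proof.* Take $M>\max_{i,x}|\ell_i(x)|$. Obtain $f_i$ from $\xi_i\big(\ell_i(x)-M(1-\xi_ix_i)\big)$ by substituting $s-\sum_{j\ne i}x_j$ for $x_i$. On $\mathcal S$, the product $x_if_i(x)$ equals $\ell_i(x)$ if $x_i=\xi_i$, and equals $2M-\ell_i(x)>0$ otherwise. A small generic change of the thresholds preserves these signs and removes all ties. ∎

**Theorem 3.** *Tie-free $n$-player LIGs have at least $2^{n^3-\frac52n^2\log n-O(n^2\log\log n)}$ different PSNE sets.*

*Proof.* Let $r$ be the least integer such that $r\ge\log n+4\log\log n$ and $m=n-r$ is even. Write $x=(a,y)$, with *address* $a\in Q_r$ and $y\in Q_m$.

Choose centers $c^{(1)},\dots,c^{(n)}\in Q_r$ at pairwise Hamming distance at least $3$, each with exactly $\lfloor r/2\rfloor$ positive coordinates. A greedy choice succeeds, because there are at least $2^r/(r+1)$ candidates and each center eliminates at most $r^2$. Let $s-2$ be the common coordinate sum of the centers, and let $\mathcal S$ be as in Lemma 2.

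Fix a player $i$ and put $c=c^{(i)}$. Set $\xi_i=c_i$ if $i\le r$, and $\xi_i=1$ otherwise. Consider the affine functions
$$\ell_i(a,y)=w^{\rm T}y-M+\sum_{j=1}^r(M+t_j)\,1[a_j\ne c_j],\tag{3}$$
where $M$ is chosen large after $w$ and the $t_j$. The function is negative when $a=c$, and positive when $a$ is at distance at least $2$ from $c$. At the address obtained by flipping coordinate $j$ of $c$, it equals $w^{\rm T}y+t_j$.

Let $\mathcal S_j$ be the set of points of $\mathcal S$ with that address and with $x_i=\xi_i$. On $\mathcal S_j$, the coordinate sum of $y$ is $0$ if $c_j=-1$, and $4$ otherwise. Hence $|\mathcal S_j|=\Omega(2^m/\sqrt m)$ for $j\ne i$.

Choose $j_0\ne i$ with $c_{j_0}=-1$, and put $t_{j_0}=0$. For each sign pattern on $Y_m$, fix one vector $w$ that realizes it and is injective on $Q_m$. The set $B_i\cap\mathcal S_{j_0}$ determines the pattern, because patterns are odd under $y\mapsto-y$.

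For each $j\notin\{i,j_0\}$, varying $t_j$ gives $|\mathcal S_j|+1$ different sets $B_i\cap\mathcal S_j$. All thresholds can be chosen so that $\ell_i$ vanishes nowhere on $\mathcal S$. By Lemma 1, the logarithm of the number of sets $B_i$ obtained is at least
$$m^2-\tfrac32m\log m+(r-2)(m-O(\log m))-O(m)\ \ge\ mn-\tfrac32n\log n-O(n).$$
This equals $n^2-\frac52n\log n-O(n\log\log n)$.

The addresses in $B_i$ lie within distance $1$ of $c^{(i)}$, and these balls are disjoint. Thus $\bigcup_iB_i$ determines every $B_i$. Choosing the sets $B_i$ independently and applying Lemma 2 proves the theorem. ∎

## 5 On Small Cuts of a Subset of the Cube

In this section, we fix a constant $c\ge1$, a set $X\subseteq Q_n$, and a number $\sigma\in[n^{-c},1]$. A *small cut* is a set $X\cap\{w>0\}$ of measure at most $\sigma$. Implicit constants may depend on $c$, but not on $X$ or $\sigma$.

We would like to round $w$ coarsely and move its hyperplane back slightly, so as to obtain a set that is cheap to describe and still has measure $O(\sigma)$. The obstacle is that $X$ may have much more mass immediately behind the hyperplane. We prove that all directions in which this happens lie near a few low-dimensional subspaces.

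We use the parameters
$$L=\lceil(c+1)\log n\rceil,\quad T=\sqrt{2L},\quad R=L^3,\quad\Lambda=4RT,\quad D=\lceil L/c_0\rceil,\quad\eta=\frac1{4D}.$$
Note that $e^{-L}\le2^{-L}\le\sigma/n$. A list is *short* if it has at most $2^{(\log n)^{O(1)}}$ members.

Let $\bar v$ denote the function $v$ truncated to $[-n,n]$. By (F3), each subspace $V\subseteq\mathbb R^n$ of dimension at most $L^3$ contains a short list $\operatorname{Net}(V)$ such that
$$\text{for every }v\in V\text{ there is }v'\in\operatorname{Net}(V)\text{ with }\mathbb E_\mu|\bar v-\bar v'|\le\sigma/n.\tag{4}$$

### 5.1 Cliffs and Their Frequencies

**Definition 4.** A vector $w\in\mathbb R^n$ is a *cliff* if $\mu(X\cap\{w>0\})\le\sigma$ and $\mu(X\cap\{w\ge-1\})\ge10\sigma$. Its *strip* is $X\cap\{-1\le w\le0\}$.

The strip has measure at least $9\sigma$. If $w$ is a cliff, then so is $w/\delta$ for every $\delta\ge1$. The next lemma shows that a cliff produces a large Fourier coefficient at a frequency that is neither too small nor too large.

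**Lemma 5.** *Let $w$ be a cliff. Let $\chi:Q_n\to[0,1]$ vanish outside $X$ and equal $1$ on the strip of $w$. Then $|\mathbb E_\mu[\chi e^{\mathrm i\lambda w}]|\ge\sigma$ for some $\lambda$ with $\frac1{2LT}\le|\lambda|\le T$.*

*Proof.* Put $a=1-1/L$ and
$$P(z)=\Big(\frac{1-z}{1-az}\Big)^L=\sum_{j\ge0}p_jz^j.$$
For $|z|=1$, we have $|1-az|^2=L^{-2}+a|1-z|^2$. On the unit circle, therefore, $|P(z)|\le a^{-L/2}\le2$ and $|P(z)|\le(L|1-z|)^L$. The coefficients are real and absolutely summable, with $p_0=1$ and $|p_j|\le2$.

For a standard normal variable $\lambda$, define
$$\psi(t)=\mathbb E_\lambda\big[P(e^{-\mathrm i\lambda T})e^{\mathrm i\lambda t}\big]=\sum_{j\ge0}p_je^{-(t-jT)^2/2}.$$
The first expression gives $|\psi|\le2$. The second gives $\psi(t)=e^{-t^2/2}+O(\sigma/n)$ for $t\le0$. In particular, $\psi\ge0.6$ on $[-1,0]$. Hence
$$\mathbb E_\mu[\chi\psi(w)]\ge0.6\cdot9\sigma-2\sigma-O(\sigma/n)\ge3\sigma.$$

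The left side equals $\mathbb E_\lambda\big[P(e^{-\mathrm i\lambda T})\,\mathbb E_\mu[\chi e^{\mathrm i\lambda w}]\big]$. Frequencies with $|\lambda|<1/(2LT)$ contribute at most $2^{-L}$. Those with $|\lambda|>T$ contribute at most $4e^{-L}$. If the lemma failed, the total would be at most $2\sigma+O(\sigma/n)$, a contradiction. ∎

### 5.2 Covering the Cliffs

We need two ways to improve an approximation of a cliff by a subspace. The first gains a polylogarithmic factor in precision and adds at most one dimension.

**Lemma 6.** *For every subspace $V$ of dimension at most $L^3$, there is a short list of vectors $\zeta$ with the following property. Every cliff within distance $2\Lambda R$ of $V$ is within distance $R$ of $V+\mathbb R\zeta$ for some listed $\zeta$.*

*Proof.* Put $R_1=2\Lambda R$. Write the cliff as $w=v+u$, with $v\in V$ and $\|u\|\le R_1$. Let $\kappa(t)=\min(1,\max(0,n-|t|))$. On the strip, $|v|\le1+\sqrt nR_1\le n-1$. Thus Lemma 5 applies to $\chi=1_X\kappa(v)$ and provides a frequency $\lambda$.

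The expression $\kappa(t)e^{\mathrm i\lambda t}$ depends on $t$ only through its truncation to $[-n,n]$. It is $(1+T)$-Lipschitz in that truncation and $n$-Lipschitz in $\lambda$. Choose $v'$ by Eq. (4), and round $\lambda$ toward zero to a multiple $\lambda'$ of $\sigma/n^2$. Then $G=1_X\kappa(v')e^{\mathrm i\lambda'v'}$ satisfies
$$|\mathbb E_\mu[Ge^{\mathrm i\lambda u}]|\ge\sigma-(2+T)\sigma/n\ge\gamma:=\sigma/2.$$
The function $G$ belongs to a short list determined by $V$, and $|G|\le1$.

For each such $G$, consider the vectors $z$ with $\|z\|\le TR_1$ and $|\mathbb E_\mu[Ge^{\mathrm iz}]|\ge\gamma$. Suppose that $z_1,\dots,z_q$ are such vectors, and that $|\mathbb E_\mu e^{\mathrm i(z_j-z_l)}|\le\gamma^2/2$ for $j\ne l$. For suitable complex numbers $\omega_j$ of modulus one, the Cauchy–Schwarz inequality gives
$$q\gamma\le\Big|\mathbb E_\mu\Big[G\sum_j\omega_je^{\mathrm iz_j}\Big]\Big|\le\sqrt{q+q^2\gamma^2/2}.$$
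Thus $q\le2/\gamma^2$. Fix a maximal such family, depending only on $G$.

By maximality, some $j$ satisfies
$$\frac{\gamma^2}2<|\mathbb E_\mu e^{\mathrm i(\lambda u-z_j)}|=\prod_{l=1}^n\big|\cos\big((\lambda u-z_j)_l\big)\big|\le\exp\big(-\tfrac12\operatorname{dist}(\lambda u-z_j,\pi\mathbb Z^n)^2\big).$$
Hence $\|\lambda u-\zeta\|=O(\sqrt L)$ for some $\zeta=z_j+\pi\nu$ with $\nu\in\mathbb Z^n$.

The triangle inequality gives $\|\nu\|\le TR_1$. Since $\|\nu\|_1\le\|\nu\|^2$, there are at most $(2n+1)^{(TR_1)^2}$ possible vectors $\nu$. So the possible vectors $\zeta$ form a short list. Finally, $\|u-\zeta/\lambda\|=O(\sqrt L\cdot LT)=O(L^2)\le R$. ∎

The weights of a threshold function can be exponentially large, so Lemma 6 alone could need too many repetitions. The second way lets us skip a whole range of scales.

**Lemma 7.** *For every $Z\subseteq Q_n$ with $\mu(Z)\ge\sigma$, there is a subspace $V(Z)$ of dimension less than $D$ with the following property. If $|w|\le1$ on at least a fraction $1-2\eta$ of $Z$, then $\operatorname{dist}(w,V(Z))\le D$.*

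*Proof.* Let $K_t$ be the compact set of such vectors $w$ with $\|w\|\le t$. Choose $0\le q\le n$ and $w_1,\dots,w_q\in K_t$ to maximize $D^{-q}\operatorname{vol}_q(w_1,\dots,w_q)$. Here $\operatorname{vol}_q$ is the volume of the spanned parallelepiped, and $\operatorname{vol}_0=1$. Let $V_t$ be the span of the chosen vectors.

Adding a vector cannot increase the objective, so all of $K_t$ is within distance $D$ of $V_t$. Removing a vector cannot increase it either, so each $w_j$ is at distance at least $D$ from the span of the others.

Suppose that $q\ge D$, and let $\Pi$ be the orthogonal projection onto the span of $w_1,\dots,w_D$. The dual basis in this span satisfies $\|w_j^*\|\le1/D$, and $\Pi x=\sum_{j\le D}w_j(x)w_j^*$. On at least a fraction $1-2\eta D=1/2$ of $Z$, we have $|w_j(x)|\le1$ for all $j\le D$, and thus $\|\Pi x\|\le1$. By (F4), $\sigma/2\le2e^{-L}$, a contradiction.

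Hence $\dim V_t<D$ for every $t$. Let $V(Z)$ be the limit of a convergent subsequence of the $V_t$ as $t\to\infty$. ∎

**Proposition 8.** *There is a short list of subspaces of dimension at most $L^3$ such that every cliff is within distance $R$ of one of them.*

*Proof.* Fix a cliff $w$, and let $\Phi(t)=\mu(|w|\le t)$. This function is nondecreasing and right-continuous, and $\Phi(1)\ge9\sigma$.

A *state* is a pair $(V,\delta)$ with $\delta\ge1$ and $\operatorname{dist}(w/\delta,V)\le R$. Start from $(\{0\},\max(1,\|w\|))$. While $\delta>1$, perform a round consisting of the following two steps.

*Step 1.* If $\Phi(\delta)<(1-\eta)\Phi(\Lambda\delta)$, put $(V',\delta')=(V,\delta)$.

Otherwise, let $\delta'$ be the least $t\in[1,\delta]$ with $\Phi(t)\ge(1-\eta)\Phi(\Lambda\delta)$. Write $w/\delta=v+u$, with $v\in V$ and $\|u\|\le R$. Choose $v'$ by Eq. (4), and put $Z=\{|v'|\le2RT\}$.

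By (F2) and Markov's inequality, $|u|\le RT$ and $|\bar v-\bar v'|\le1$ outside a set of measure at most $3\sigma/n$. Since $RT=o(n)$, outside that set we have
$$\{|w|\le\delta\}\subseteq Z\subseteq\{|w|\le\Lambda\delta\}.$$
Consequently,
$$\mu(Z\cap\{|w|\le\delta'\})\ge(1-\eta)\Phi(\Lambda\delta)-\frac{3\sigma}n,\qquad\mu(Z)\le\Phi(\Lambda\delta)+\frac{3\sigma}n.$$
We have $\Phi(\Lambda\delta)\ge9\sigma$ and $1/n=o(\eta)$. Thus $\mu(Z)\ge\sigma$, and $|w/\delta'|\le1$ on at least a fraction $1-2\eta$ of $Z$. Put $V'=V(Z)$. By Lemma 7, $(V',\delta')$ is a state, since $D\le R$.

In both cases,
$$\Phi(t)<(1-\eta)\Phi(\Lambda\delta)\quad\text{for }1\le t<\delta'.\tag{5}$$

*Step 2.* Put $\delta''=\max(1,\delta'/(2\Lambda))$. The cliff $w/\delta''$ is within distance $2\Lambda R$ of $V'$. Lemma 6 gives the next state $(V'',\delta'')$.

If $\delta''>1$, then $\Lambda\delta''=\delta'/2$, and Eq. (5) gives $\Phi(\Lambda\delta'')<(1-\eta)\Phi(\Lambda\delta)$. Since $\Phi\ge9\sigma$ on $[1,\infty)$, we reach $\delta=1$ within $1+\eta^{-1}\ln(1/\sigma)=O(L^2)$ rounds. All dimensions are at most $D+O(L^2)\le L^3$, as Eq. (4) and Lemma 6 require.

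In each round, $V'$ either equals $V$ or is determined by a member of $\operatorname{Net}(V)$. Then $V''$ comes from a short list determined by $V'$. These lists do not depend on $w$ or $\delta$. After $O(L^2)$ rounds, the possible final subspaces still form a short list. ∎

### 5.3 Counting the Cuts

**Theorem 9.** *Fix $c\ge1$. For every $X\subseteq Q_n$ and $\sigma\in[n^{-c},1]$, the number of sets $X\cap\{w>0\}$, $w\in\mathbb R^n$, of measure at most $\sigma$ is at most*
$$\Big(\frac{\sigma2^n}n\Big)^n(\log n)^{O(n)}.$$

*Proof.* If $\mu(X)\le30\sigma$, this follows from (F1). Assume that $\mu(X)>30\sigma$.

*Compression.* For a small cut $B$, let $w_B$ be the vector of least norm with $w_B\ge1$ on $B$ and $w_B\le0$ on $X\setminus B$. By optimality, $w_B$ lies in the span of the points whose constraints are tight. Choose a basis $A_B$ of this span among those points. Then $|A_B|\le n$, and $w_B$ takes values in $\{0,1\}$ on $A_B$. The set $A_B$ and these values determine $w_B$, and hence $B$. So each set $A_B$ arises from at most $2^n$ cuts.

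Let $\delta\ge0$ be least with $\mu(X\cap\{w_B\ge-\delta\})\ge10\sigma$. If $\delta=0$, every positive multiple of $w_B$ is a cliff. The list in Proposition 8 is finite, so $w_B$ lies in one of its subspaces. By (F1), this case accounts for at most $2^{n(\log n)^{O(1)}}$ cuts, which is negligible.

*Rounding.* If $\delta>0$, then $w=w_B/\delta$ is a cliff. By the minimality of $\delta$, we have $\mu(X\cap\{w>-1\})\le10\sigma$. Write $w=v+u$, with $v$ in a listed subspace $V$ and $\|u\|\le R$.

Round the coordinates of $u$, independently and without bias, to adjacent multiples of $1/(T\sqrt n)$. Call the result $u'$. By (F2), each fixed $x$ has $|u'(x)-u(x)|\ge1/2$ with probability at most $2e^{-L}$. By a union bound and Markov's inequality, there is an outcome for which the set of such $x$ misses $A_B$ and has measure at most $\sigma$. For this outcome,
$$A_B\subseteq X\cap\{v+u'\ge-\tfrac12\},\qquad\mu\big(X\cap\{v+u'\ge-\tfrac12\}\big)\le11\sigma.$$
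Since $\|u'\|\le R+1$, a volume comparison shows that there are at most $O(RT)^n=(\log n)^{O(n)}$ possible vectors $u'$.

*Sampling.* Fix $V$ and $u'$. Let $\mathcal C$ be the family of those sets $X\cap\{v+u'\ge-\frac12\}$, $v\in V$, that have measure at most $11\sigma$. For $1\le j\le n$, let $q_j$ be the probability that $j$ independent uniform points of $Q_n$ lie in a common member of $\mathcal C$.

Draw $j+M$ independent uniform points, where $M=\lceil n/\sigma\rceil$. Consider the event that some member of $\mathcal C$ contains the first $j$ points and none of the others. Its probability is at least $q_j(1-11\sigma)^M\ge q_j2^{-O(n)}$. By exchangeability and (F1), its probability is at most
$$(j+M+1)^{L^3}\Big/\binom{j+M}j\le2^{O(n)}\sigma^j.$$
Thus $q_j\le2^{O(n)}\sigma^j$. The number of $j$-element sets contained in a member of $\mathcal C$ is therefore at most
$$q_j2^{nj}/j!\le2^{O(n)}(\sigma2^n)^j/j!\le2^{O(n)}(\sigma2^n/n)^n.$$
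Summing over $j$, $u'$ and $V$, including the empty set, and multiplying by $2^n$ proves the theorem. ∎

## 6 A Matching Upper Bound

In this section, we apply Theorem 9 to one player at a time. The map $\varphi_i(x)=(x_ix_{-i},-x_i)$ is a bijection of $Q_n$, and $x_if_i(x)$ is a linear function of $\varphi_i(x)$. Hence the joint actions that player $i$ rejects form a set $\{w>0\}$ in these coordinates.

Call player $i$ *degenerate* if $\mu(f_i=0)\ge n^{-2}$. Nondegenerate players leave few joint actions, and degenerate players have few possible behaviors.

**Lemma 10.** *For any $t\ge1$ nondegenerate players, the set of joint actions at which all of them best-respond has measure at most $3/\sqrt t$.*

*Proof.* Let $I$ be the set of these players, and let $g_i=\operatorname{sign}f_i$, with $\operatorname{sign}0=1$. Write $\partial_jg=\frac12(g|_{x_j=1}-g|_{x_j=-1})$. The function $g_i$ does not depend on $x_i$, and it is nondecreasing or nonincreasing in each other variable. For $i\ne j$, therefore,
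$$\mathbb E_\mu[x_ig_ix_jg_j]=\mathbb E_\mu[\partial_jg_i\,\partial_ig_j]\le\mathbb E_\mu|\partial_jg_i|=|\mathbb E_\mu[x_jg_i]|.$$
Bessel's inequality and the Cauchy–Schwarz inequality give $\sum_{j\in I}|\mathbb E_\mu[x_jg_i]|\le\sqrt t$. Thus $U=\sum_{i\in I}x_ig_i$ has $\mathbb E_\mu U^2\le t+t^{3/2}$, and $\mu(U=t)\le2/\sqrt t$.

If all players in $I$ best-respond, then either $U=t$ or $f_i=0$ for some $i\in I$. The latter event has measure at most $t/n^2\le1/\sqrt t$. ∎

**Lemma 11.** *There are at most $2^{O(n\log n)}$ sets $\{w>0\}$ with $\mu(w=0)\ge n^{-2}$.*

*Proof.* Fix one such $w$ for each set, and let $q=n-\lceil2\log n\rceil-1$. The zero set of $w$ has at least $2^{q+1}$ points. A $j$-dimensional subspace contains at most $2^j$ points of $Q_n$, because some $j$ coordinates determine the rest (Odlyzko, 1988). So the zero set contains at least $2^{q^2}$ ordered linearly independent $q$-tuples.

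Each independent $q$-tuple of zeros confines $w$ to a subspace of dimension $n-q$. By (F1), it arises from at most $(2^n+1)^{n-q}$ of our sets. By double counting, the number of sets is at most $2^{nq-q^2}(2^n+1)^{n-q}=2^{O(n\log n)}$. ∎

**Theorem 12.** *The number of PSNE sets of $n$-player LIGs satisfies*
$$\log d(\mathcal H_n)=n^3-\tfrac52\,n^2\log n+O(n^2\log\log n).$$
*The same formula holds if only tie-free games are counted.*

*Proof.* Theorem 3 gives the lower bound. For the upper bound, fix the set of degenerate players, at the cost of a factor $2^n$. Relabel the players so that the nondegenerate ones are $1,\dots,p$. Let $X_t$ be the set on which players $1,\dots,t$ all best-respond. Then $X_0=Q_n$ and $X_n=\mathcal{NE}(\mathcal G)$.

For $t\le p$, let $\sigma_t$ be the least positive multiple of $n^{-2}$ that is at least $\mu(X_{t-1}\setminus X_t)$. For $t>p$, put $\sigma_t=n^{-2}$. Fix the sequence $(\sigma_t)$, at the cost of a factor $n^{2n}$.

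Given $X_{t-1}$, the number of possible sets $X_t$ is at most $(\sigma_t2^n/n)^n(\log n)^{O(n)}$. For $t\le p$, this is Theorem 9 applied to $\varphi_t(X_{t-1})$. For $t>p$, Lemma 11 gives a much smaller bound. The logarithm of the number of possible sets $X_n$ is therefore at most
$$n^3-n^2\log n+n\sum_{t=1}^n\log\sigma_t+O(n^2\log\log n).\tag{6}$$

Let $t_0=\lceil n/\log n\rceil$. The sets $X_{t-1}\setminus X_t$ with $t_0<t\le p$, if there are any, are disjoint subsets of $X_{t_0}$. By Lemma 10,
$$\sum_{t>t_0}\sigma_t\le\frac3{\sqrt{t_0}}+\frac1n.$$
Use $\sigma_t\le1$ for $t\le t_0$, and the inequality of arithmetic and geometric means for the other terms. This gives
$$\sum_{t=1}^n\log\sigma_t\le(n-t_0)\log\frac{O(\sqrt{\log n})}{n^{3/2}}\le-\tfrac32n\log n+O(n\log\log n).$$
Substituting into Eq. (6) completes the proof. ∎

**Remark 13.** The intermediate bound of Honorio and Ortiz (2015) does hold for *symmetric* $W$ when $n\ge5$. Such a game has $p=n(n+1)/2$ parameters, and its PSNE set is determined by $n2^n$ linear inequalities in them. By (F1), there are at most $(en2^n/p)^p\le2^{np}$ such sets. By Theorem 12, symmetric games realize at most a fraction $2^{-(1/2-o(1))n^3}$ of all PSNE sets of LIGs.

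The same arguments apply to ordinary intersections of halfspaces, for which no slice is needed.

**Corollary 14.** *Fix $c\ge1$. For $1\le k\le n^c$, the logarithm of the number of subsets of $Q_n$ that are intersections of $k$ affine halfspaces is*
$$k\big(n^2-n\log(nk)+O(n\log\log n)\big).$$

*Proof.* For the upper bound, view $Q_n$ as a facet of $Q_{n+1}$, so that affine functions become linear. Impose the halfspaces one at a time. Round the measure removed at step $t$ up to a positive multiple $\sigma_t$ of $1/k$. There are at most $k^k$ sequences $(\sigma_t)$. Each has $\sum_t\sigma_t\le2$, and hence $\prod_t\sigma_t\le(2/k)^k$. Multiplying the $k$ bounds from Theorem 9 gives the claim.

For the lower bound, let $r=\lceil\log k+3\log\log n\rceil$ and $m=n-r$. Since $2^r\ge kr^2$, we can choose $k$ centers in $Q_r$ at pairwise distance at least $3$. For each center, use the halfspace on which the function in Eq. (3) is positive.

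At one address adjacent to the center, choose any of the $2^{m^2-m\log m-O(m)}$ threshold functions on $Q_m$ (Kahn, Komlós and Szemerédi, 1995), represented by a vector $w$ that is injective on $Q_m$. Each of the other $r-1$ adjacent addresses then allows $2^m+1$ cuts. The logarithm of the number of choices per halfspace is at least
$$mn-n\log n-O(n)=n^2-n\log(nk)-O(n\log\log n).$$
The excluded sets lie in disjoint balls of addresses, so different choices give different intersections. ∎

## 7 Concluding Remarks

The count of threshold functions shows that tie-free LIGs have $2^{n^3-n^2\log n+O(n^2)}$ tuples of best-response functions. By Theorem 12, identifying games with the same equilibria reduces the exponent by only $(\frac32+o(1))n^2\log n$. Comparison with Corollary 14 separates this reduction into two parts. Intersecting $n$ constraints accounts for $n^2\log n$. The remaining $\frac12n^2\log n$ arises because a player's influence function cannot depend on that player's own action.

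The generalization bound of Honorio and Ortiz (2015, Corollary 15) uses only $d(\mathcal H_n)\le2^{n^3}$, so the failure of their intermediate bound does not affect it. Our result shows that a sharper count of PSNE sets can improve it by at most a factor $1+o(1)$.

This is a limit on the counting method, and it is not a lower bound on sample complexity. In particular, we do not contradict the $O(n^2\log n)$ bound on the VC dimension in Honorio (2017). What fails there is the final step of Lemma 1, which passes from the VC dimension to the number of sets.

### 7.1 Extensions and Future Work

We have not determined the third-order term in Eq. (1). Doing so by this method would require the correct power of $\log n$ in Theorem 9. It would also be useful to extend that theorem to exponentially small $\sigma$, and to obtain two-term formulas for symmetric games and for games of bounded in-degree.
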